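# PRIORS WITH A COMMON BAYES RULE AND THE FAILURE OF STRICT CONCAVITY UNDER $L^p$ LOSS

Claude

*Autonomous unpublished manuscript*

We study the strict concavity of the Bayes risk in the one-dimensional normal mean problem under $L^p$ loss. This property holds for $p=2$, where it makes maximin priors unique, and it has been conjectured for every $p>1$. We show that it fails for every $p\neq2$ close enough to $2$. This includes exponents below $2$, for which Gaussian priors are known to be determined by their Bayes rules. More precisely, for each $n$ and all $p\neq2$ in a non-explicit neighborhood of $2$ depending on $n$, every non-degenerate compact interval supports an $n$-dimensional simplex of priors with a single Bayes rule. A second construction gives two priors with the same Bayes rule on every such interval whenever $p>2$ is not an even integer. Combined with a known example for $p>2$, these results yield some $p_0<2$ such that $p=2$ is the only exponent above $p_0$ for which the Bayes risk is strictly concave over all priors on the real line.

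## 1 Introduction

In a statistical game, Nature maximizes the Bayes risk over a convex set of priors. The Bayes risk is always concave, and strict concavity is the standard reason for a maximin prior to be unique. It fails as soon as two priors lead the Statistician to the same Bayes rule.

We consider this question for one observation $X\sim N(\theta,1)$ and the loss $|a-\theta|^p$ with $p>1$. The Bayes risk of a probability measure $\pi\in\mathcal M_1(\mathbb R)$ is
$$B_p(\pi):=\inf_\delta\int r(\delta,\theta)\,d\pi(\theta),\qquad r(\delta,\theta):=\mathbb E_\theta|\delta(X)-\theta|^p .$$
Delatte (2026) proves that maximin priors exist over moment classes and sparse classes for every $p\ge1$. He obtains uniqueness for $p=2$ and proves that $B_2$ is strictly concave (his Proposition 4.3). In his Remark 4.6, he conjectures strict concavity for all $p>1$ and sketches an argument for even $p$.

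The closest earlier results concern linear Bayes rules. Barnes, Dytso, Liu, and Poor (2024, Theorems 12 and 13) show that only Gaussian priors have a linear Bayes rule when $p\in[1,2]$. For $p>2$, they show that a Gaussian density multiplied by $1+c\cos(\omega\theta)$ keeps its linear rule for a suitable $\omega\ne0$. This already rules out the conjecture on the real line for $p>2$, even integers included. For posterior medians and quantiles, Gaussian and gamma characterizations are given in Letac, Mattner, and Piccioni (2018) and Piccioni, Kołodziejek, and Letac (2020), and stability is studied in Barnes and Dytso (2025). These results leave room for two natural repairs of the conjecture: restricting to $p\le2$, or restricting to a bounded parameter space. We show that neither works.

In Section 2, we describe a prior through the skewness of its posteriors and reduce the problem to finding bounded solutions of a linear integral equation. In Section 3, we solve this equation for $p$ near $2$. For a Gaussian prior and $p<2$, its oscillating exponential solutions grow in one direction, so they cannot be used to perturb a positive density. Skewness changes their growth rate. The term of the rate that is linear in the skewness averages out when the skewness has mean zero, but the cubic term need not. A slow and asymmetric alternation of the skewness can therefore damp these solutions in both directions. This leads to our main result, Proposition 3.4: for every $n$ and all $p\neq 2$ close enough to $2$, each compact interval supports $n+1$ affinely independent priors with the same Bayes rule. Such families also exist arbitrarily close to any centered Gaussian prior.

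In Section 4, we treat compact intervals for all $p>2$ that are not even integers, by deforming the example of Barnes, Dytso, Liu, and Poor (2024). The result is Proposition 4.3. The consequences for strict concavity and maximin priors are collected in Section 5, together with the cases we do not cover. Appendix A states our conventions and the standard facts on pseudodifferential operators that we use.

## 2 From Bayes rules to integral equations

### 2.1 Priors with a common Bayes rule

Let $\psi(u):=\operatorname{sign}(u)|u|^{p-1}$. Every posterior has moments of all orders and the loss is strictly convex. The Bayes action $\delta_\pi(x)$ is therefore the unique solution $a$ of
$$\int\psi(\theta-a)\,e^{x(\theta-a)-\theta^2/2}\,d\pi(\theta)=0. \tag{2.1}$$

**Lemma 2.1.** *If $\pi$ is not a Dirac measure, then $\delta_\pi$ is injective and takes values in the interior of the convex hull of the support of $\pi$. If finitely many priors have the same Bayes rule, then $B_p$ is affine on their convex hull.*

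*Proof.* The left side of (2.1) is strictly increasing in $x$. It cannot vanish unless $\pi$ charges both sides of $a$. This proves the first claim. If $\delta$ is Bayes for each $\pi_i$ and $\pi=\sum\lambda_i\pi_i$ is a convex combination, then $B_p(\pi)\ge\sum\lambda_iB_p(\pi_i)=\int r(\delta,\theta)\,d\pi(\theta)\ge B_p(\pi)$. □

### 2.2 Priors with prescribed skewness

**Definition 1** (Profile). Let $g\in(0,1/2]$. A profile is a triple $(\gamma,\kappa,\xi)$ of smooth real functions on $\mathbb R$, with bounded derivatives of all orders, such that $|\gamma|\le g$, $|\kappa-1|\le1/2$, and $|\xi|\le1/10$.

Given a profile, we define
$$L(t):=\exp\int_0^t\gamma,\qquad \vartheta(t):=\int_0^tL,\qquad P(t):=\int_0^t\frac{\kappa}{L},\qquad V(t):=\int_0^tPL .$$
Writing $e(q,r):=L(t+r)/L(t+q)$, we then set
$$y(t,v):=\frac{\vartheta(t+v)-\vartheta(t)}{L(t)}=\int_0^ve(0,r)\,dr,$$
$$D(t,v):=V(t+v)-V(t)-P(t)\big(\vartheta(t+v)-\vartheta(t)\big)=\int_0^v\!\!\int_0^r\kappa(t+q)\,e(q,r)\,dq\,dr .$$
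Finally, let $\Psi(t,v):=(y/v)^{p-1}e^{-D+\xi(t)y}$ and
$$Th(t):=\int\psi(v)\Psi(t,v)h(t+v)\,dv=\int\psi(y)e^{-D+\xi(t)y}h(t+v)\,dv .$$

**Lemma 2.2.** *For all $j,k\ge0$, we have $|\partial_t^j\partial_v^k\Psi|\le Ce^{-D/2}\le C'e^{-|v|/(4g)}$. The constants depend only on $j,k,p,g$ and on bounds for finitely many derivatives of the profile.*

*Proof.* Since $e(q,r)\ge e^{-g|r-q|}$, we have
$$D\ge\tfrac12\big(|v|/g-1/g^2\big). \tag{2.2}$$
For $|v|\ge1$, keeping only $|q|\le1$ in the inner integral gives $|\partial_vD|\ge\frac12e^{-g}e(0,v)\ge0.3\,\partial_vy$. Hence $D\ge0.3(|y|-2)$ and $|\xi y|\le D/3+1$.

Every derivative of $e(q,r)$ in $(t,q,r)$ is bounded by a multiple of $e(q,r)$. We also have $\partial_vy\le1+g|y|$ and $\partial_v^2D=\kappa(t+v)+\gamma(t+v)\partial_vD$, so that $|\partial_vD|\le2|v|+gD$. It follows that all derivatives of $y$ and $D$ are $O(1+D)$. The ratio $y/v=\int_0^1e(0,\lambda v)\,d\lambda$ is at most $1+g|y|$, and its derivatives are bounded by multiples of itself. Each derivative of $\Psi$ is thus bounded by a polynomial in $D$ times $e^{-2D/3}$. We conclude by (2.2). □

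Suppose that $\vartheta$ is bounded, and let $\theta(t):=\theta_0+\sigma\vartheta(t)$ with $\theta_0\in\mathbb R$ and $\sigma>0$. For a bounded positive $C^1$ function $h$, let $\pi_h$ be the image under $t\mapsto\theta(t)$ of the probability measure proportional to
$$\exp\big(\theta(t)^2/2-V(t)\big)h(t)\,dt .$$
The normalization is possible by (2.2), since $V(t)=D(0,t)$. By the choice of $\theta_0$ and $\sigma$, the support of $\pi_h$ can be any compact interval. On the interior of that interval, $\pi_h$ has a positive $C^1$ density.

**Lemma 2.3** (Reduction). *If $Th_1=Th_2=0$, then $\pi_{h_1}$ and $\pi_{h_2}$ have the same Bayes rule.*

*Proof.* Let $x_t:=(P(t)+\xi(t)/L(t))/\sigma$. Then
$$x_t\big(\theta(t+v)-\theta(t)\big)-V(t+v)=-V(t)-D(t,v)+\xi(t)y(t,v).$$
For the prior $\pi_h$, the left side of (2.1) at $(x,a)=(x_t,\theta(t))$ is therefore a positive multiple of $Th(t)$. Both Bayes rules thus map $x_t$ to $\theta(t)$. Now take any $x\in\mathbb R$. By Lemma 2.1, the first rule maps $x$ to some $\theta(t)$, and injectivity gives $x=x_t$. □

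**Remark 2.1.** When $\kappa=1$ and $\gamma$ is constant, the posteriors are normal laws or, up to an affine map, gamma laws, with skewness $2\gamma$. If $\xi$ is also constant, $T$ is a convolution. The reduction to convolutions for these two families appears, for quantiles, in Piccioni, Kołodziejek, and Letac (2020).

## 3 Exponents near two

Throughout this section, $\kappa=1$ and $\varepsilon:=|p-2|$ is positive and small. Let
$$c_p:=\frac{2\,\Gamma(p)\sin(\pi p/2)}{\sqrt{2\pi}},$$
so that $|c_p|\asymp\varepsilon$. We define $\Omega>2$, $g$, and $\beta$ by
$$\Omega^{p+1}e^{-\Omega^2/2}=|c_p|,\qquad g:=\Omega^{-8/5},\qquad\beta:=\Omega^{2/5}.$$
As $p\to2$, we have $\Omega\to\infty$ and $\varepsilon=e^{-\Omega^2/2+o(\Omega^2)}$.

### 3.1 Constant skewness: zero-free lines

Let $\gamma\in[-g,g]$ be constant and write $\zeta=b+i\omega$ with $|b|\le\beta$. In this subsection, asymptotic notation refers to $p\to2$ and is uniform in $\gamma$ and $\zeta$. Formulas at $\gamma=0$ are understood by continuity. We have
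$$y(v)=\frac{e^{\gamma v}-1}{\gamma},\qquad D(v)=\frac{e^{\gamma v}-1-\gamma v}{\gamma^2},\qquad D'=y=v+\gamma D .$$

The function $\xi\mapsto\int\psi(y)e^{-D+\xi y}\,dv$ has a derivative bounded below by a positive constant on $[-1/10,1/10]$. Its value at $0$ is $O(\varepsilon)$, because $\int ye^{-D}\,dv=0$. It therefore has a unique root $\xi=\xi_\gamma=O(\varepsilon)$. Let $\rho:=e^{-D+\xi y}/Z_\gamma$ be the corresponding probability density. Dominated convergence gives $Z_\gamma\to\sqrt{2\pi}$. We define
$$N_\gamma(\zeta):=\frac1\zeta\int\psi(y(v))\rho(v)e^{\zeta v}\,dv,\qquad Q_\gamma(\zeta):=\frac{(1+\gamma\zeta)\log(1+\gamma\zeta)-\gamma\zeta}{\gamma^2}.$$
The singularity of $N_\gamma$ at $0$ is removable. For $|\zeta|\le3\Omega$, Taylor's formula gives
$$Q_\gamma(\zeta)=\zeta^2/2+o(\Omega^2),\qquad Q_\gamma'(\zeta)=\zeta+o(\Omega). \tag{3.1}$$

**Lemma 3.1.** *As $p\to2$,*
$$N_\gamma(\zeta)=\begin{cases}e^{Q_\gamma(\zeta)}(1+o(1)), & 0\le\omega\le\Omega/2,\\ e^{Q_\gamma(\zeta)}(1+o(1))+c_p\,\omega^{-p-1}(1+o(1)), & \Omega/2\le\omega\le2\Omega,\\ c_p\,\omega^{-p-1}(1+o(1)), & \omega\ge2\Omega.\end{cases}$$

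*Proof.* Under $\rho$, the variable $(1-\gamma\xi)e^{\gamma v}/\gamma^2$ has a standard gamma law with shape $\gamma^{-2}$. Hence
$$E(\zeta):=\int\rho\,e^{\zeta v}\,dv=\Big(\frac{\gamma^2}{1-\gamma\xi}\Big)^{\zeta/\gamma}\,\frac{\Gamma(\gamma^{-2}+\zeta/\gamma)}{\Gamma(\gamma^{-2})}.$$
Since $g\Omega\to0$ and $\varepsilon\Omega\to0$, Stirling's formula gives $E=e^{Q_\gamma+o(1)}$ for $|\omega|\le2\Omega$. The identity $(1-\gamma\xi)y\rho=\xi\rho-\rho'$ yields
$$\zeta N_\gamma(\zeta)=\frac{\zeta+\xi}{1-\gamma\xi}E(\zeta)+R(\zeta),\qquad R(\zeta):=\int(\psi(y)-y)\rho\,e^{\zeta v}\,dv. \tag{3.2}$$

To bound $R$, note that for $u\in\mathbb R$ and $s\in[0,1]$,
$$|y(u+is)|\le1+|u|+gD(u),\qquad\operatorname{Re}D(u+is)\ge D(u)\cos g-\tfrac12(1+g|u|),$$
and $D(u)\ge u^2/(2+g|u|)$. Since $g\beta\to0$, these inequalities give, for an absolute constant $C$,
$$\int(1+|y(u+is)|)^2\,|\rho(u+is)|\,e^{\beta|u|}\,du\le e^{C\beta^2}. \tag{3.3}$$
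We also have $|z^{p-1}-z|\le C\varepsilon(1+|z|)^2$ for the principal branch.

By (3.2) and (3.3), $\zeta(N_\gamma-E)=O(\varepsilon(1+|\zeta|)e^{C\beta^2})$. Using the maximum principle on the unit disc, we get $N_\gamma-E=O(\varepsilon e^{C\beta^2})$ on the whole strip. This error is at most $e^{-\Omega^2/2+o(\Omega^2)}$, whereas $|E|\ge e^{-\Omega^2/8+o(\Omega^2)}$ for $0\le\omega\le\Omega/2$ by (3.1). The first case follows.

Suppose now that $\omega\ge\Omega/2$. The function $y$ maps the strip $0<\operatorname{Im}v\le1$ into the upper half-plane. In this strip, $\psi(y)$ continues as $y^{p-1}$ from the positive half-line and as $-(-y)^{p-1}=e^{-i\pi p}y^{p-1}$ from the negative half-line. In the integral defining $R$, we deform each half-line into the segment $[0,i]$ and a horizontal half-line at height $1$. By (3.3),
$$R(\zeta)=i(1-e^{-i\pi p})\int_0^1y(is)^{p-1}\rho(is)e^{-(\omega-ib)s}\,ds+O\big(\varepsilon e^{C\beta^2-\omega}\big).$$
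Here $y(is)^{p-1}\rho(is)=(is)^{p-1}Z_\gamma^{-1}(1+O(s))$. The integral is therefore
$$i^{p-1}Z_\gamma^{-1}\Gamma(p)(\omega-ib)^{-p}+O(\omega^{-p-1}).$$
Since $i^p(1-e^{-i\pi p})=2i\sin(\pi p/2)$ and $\beta^2=o(\Omega)$, we obtain $R(\zeta)/\zeta=c_p\omega^{-p-1}(1+o(1))$. With (3.2), this proves the second case.

For the third case, it remains to show that $\omega^{p+1}E(\zeta)=o(\varepsilon)$ when $\omega\ge2\Omega$. For $A>0$ and $z\in\mathbb R$, the product formula for the gamma function gives
$$\Big|\frac{\Gamma(A+iz)}{\Gamma(A)}\Big|^2=\prod_{k\ge0}\Big(1+\frac{z^2}{(A+k)^2}\Big)^{-1}\le\Big(1+\frac{z^2}{A^2}\Big)^{-A}.$$
The inequality uses the concavity of the logarithm and $\sum_kA^2/(A+k)^2\ge A$. With $A=(1+\gamma b)/\gamma^2$ and $z=\omega/\gamma$, we get
$$\omega^{p+1}|E(\zeta)|\le e^{C\beta^2}\omega^{p+1}\big(1+\gamma^2\omega^2/(1+\gamma b)^2\big)^{-A/2}.$$
The right side decreases on $[2\Omega,\infty)$ and equals $e^{-2\Omega^2+o(\Omega^2)}=o(\varepsilon)$ at $2\Omega$. □

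The next lemma finds vertical lines that separate the zeros of $N_\gamma$ and tracks them as $\gamma$ varies.

**Lemma 3.2** (Zero-Free Lines). *Fix $n\ge1$. For $p\ne2$ close enough to $2$, there are smooth functions $b_0,\dots,b_n\colon[-g,g]\to(-\beta,\beta)$ such that:*

1. *$b_j(\gamma)=-\gamma\Omega^2/6+\gamma^3\Omega^4/270+O(1/\Omega)$;*
2. *for some $c>0$ depending on $p$, we have $|N_\gamma(b_j(\gamma)+i\omega)|\ge c(1+|\omega|)^{-p-1}$ for all $|\gamma|\le g$ and $\omega\in\mathbb R$;*
3. *for $1\le j\le n$, the function $N_0$ has a zero in the strip $b_{j-1}(0)<\operatorname{Re}\zeta<b_j(0)$.*

*Proof.* Let $H$ be the analytic function near $0$ with $H(z)\sim z$ and $(1+H)\log(1+H)-H=z^2/2$. Inverting the series $z^2=H^2-H^3/3+H^4/6-H^5/10+\cdots$ gives
$$H(z)=z+\frac{z^2}{6}-\frac{z^3}{72}+\frac{z^4}{270}+\cdots,$$
with real coefficients. Let $\alpha_j:=2\pi j+\arg c_p$, where $\arg c_p\in\{0,\pi\}$, and define
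$$\tau_j:=\sqrt{-\Omega^2+2i\alpha_j}=i\Omega+\alpha_j/\Omega+O(\Omega^{-3}),\qquad b_j(\gamma)+i\omega_j(\gamma):=H(\gamma\tau_j)/\gamma .$$
Then $Q_\gamma(b_j+i\omega_j)=-\Omega^2/2+i\alpha_j$ and $\omega_j=\Omega(1+o(1))$. We also have $b_j(\gamma)=\operatorname{Re}H(i\gamma\Omega)/\gamma+O(1/\Omega)$. Only even powers contribute to this real part, and those of order at least six contribute $O(g^5\Omega^6)=O(\Omega^{-2})$. This proves the first claim and shows that $|b_j|<\beta$.

For the second claim, by conjugation, continuity, and Lemma 3.1, it suffices to exclude a zero with $\omega\in[\Omega/2,2\Omega]$. Let
$$\Phi(\omega):=Q_\gamma(b_j+i\omega)+\Omega^2/2-i\alpha_j+(p+1)\log(\omega/\Omega),$$
so that $e^{\Phi}=e^{Q_\gamma}\omega^{p+1}/c_p$. At a zero, Lemma 3.1 gives $e^{\Phi(\omega)}=-1+o(1)$, and hence $\operatorname{Re}\Phi(\omega)=o(1)$. On the other hand, $\Phi(\omega_j)=o(1)$ and $\Phi'(\omega)=-\omega(1+o(1))$ by (3.1). Therefore
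$$\Phi(\omega)=-\tfrac12(\omega^2-\omega_j^2)(1+o(1))+o(1).$$
Thus $\operatorname{Re}\Phi(\omega)=o(1)$ forces $\Phi(\omega)=o(1)$, which contradicts $e^{\Phi(\omega)}\to-1$.

For the third claim, let $\tau$ be the square root of $-\Omega^2+2i(\alpha_j-\pi)$ near $i\Omega$. By Lemma 3.1, uniformly for $|z|\le1$,
$$c_p^{-1}\Omega^{p+1}N_0\big(\tau+z/(i\Omega)\big)\longrightarrow1-e^z .$$
Hurwitz's theorem gives a zero with real part $(\alpha_j-\pi+o(1))/\Omega$. It lies in the required strip, since $b_j(0)=(\alpha_j+o(1))/\Omega$. □

### 3.2 Slowly varying skewness: bounded solutions

Take a nonzero $w\in C_c^\infty((0,1))$ with $0\le w\le1/4$. Let $\chi$ be the $1$-periodic function equal to $-2w(3s)+w((3s-1)/2)$ on $[0,1]$. It vanishes near the integers and satisfies
$$\int_0^1\chi=0,\qquad\int_0^1\chi^3<0,\qquad\int_0^s\chi\le0\quad(s\ge0).$$
Let $\gamma^\circ$ be the odd function that vanishes on $[0,1]$ and equals $g\chi-\Omega^{-4}\chi^2$ on $[1,\infty)$. It is smooth and $|\gamma^\circ|\le g$. By Lemma 3.2,
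$$\int_1^2b_j(\pm\gamma^\circ(s))\,ds=\pm\frac{\Omega^{-4/5}}{270}\int_0^1\chi^3+O(1/\Omega). \tag{3.4}$$

Given $n$, we now fix any $p\ne2$ so close to $2$ that Lemma 3.2 applies, the first term in (3.4) determines the sign for $0\le j\le n$, $|\xi_\gamma|\le1/20$, $\beta\le1/(8g)$, and $p<3$. Constants may depend on $p$ from here on. For $\eta\in(0,1)$, set
$$\gamma_\eta(t):=\gamma^\circ(\eta t),\qquad W_j(t):=\exp\int_0^tb_j(\gamma_\eta(s))\,ds .$$
By (3.4), each $W_j$ decays exponentially at both $+\infty$ and $-\infty$. The function $L$ associated with $\gamma_\eta$ is even, is at most $1$, and also decays exponentially. In particular, $\vartheta$ is bounded.

**Lemma 3.3** (Bounded Solutions). *For all small $\eta$, there is a profile $(\gamma_\eta,1,\xi_\eta)$ for which $Th=0$ has $n+1$ linearly independent bounded real $C^1$ solutions $1,f_1,\dots,f_n$.*

*Proof.* *Step 1: the constant solution.* As $\eta\to0$, the functions $y(t,\cdot)$ and $D(t,\cdot)$ approach those of the constant $\gamma=\gamma_\eta(t)$, uniformly in $t$ and locally uniformly in $v$. By Lemma 2.2,
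$$J(t,\xi):=\int\psi(y)e^{-D+\xi y}\,dv$$
approaches its constant-skewness counterpart, uniformly in $t$ and $|\xi|\le1/10$. The same estimates bound all derivatives of $J$, and $\partial_\xi J$ is bounded below by a positive constant. For small $\eta$, the function $J(t,\cdot)$ thus has a unique root $\xi_\eta(t)=\xi_{\gamma_\eta(t)}+o(1)$. By the implicit function theorem, its derivatives are bounded uniformly in $\eta$. With this profile, $T1=0$.

Define
$$G(t,v):=\int_v^\infty\psi(u)\Psi(t,u)\,du=-\int_{-\infty}^v\psi(u)\Psi(t,u)\,du .$$
Then $|G(t,v)|\le Ce^{-|v|/(4g)}$. If $f$ and $f'$ are bounded and continuous, integration by parts gives
$$Tf(t)=\int G(t,v)f'(t+v)\,dv. \tag{3.5}$$

*Step 2: an elliptic symbol for each weight.* Fix $j$ and let
$$k_\eta(t,v):=G(t,v)\frac{W_j(t+v)}{W_j(t)},\qquad a_\eta(t,\omega):=\int k_\eta(t,v)e^{i\omega v}\,dv .$$
The ratio of weights and all its derivatives are $O(e^{\beta|v|})$, uniformly in $t$ and $\eta$. Moreover,
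$$G(t,v)=G(t,0)-|v|^p\int_0^1\lambda^{p-1}\Psi(t,\lambda v)\,d\lambda .$$
Using this formula near $v=0$, with a fixed cutoff, we write $k_\eta=|v|^pA_\eta+\tilde A_\eta$. By Lemma 2.2, $A_\eta$ and $\tilde A_\eta$ are bounded in the class $\mathcal K$ of Appendix A. By (**A1**), $a_\eta$ is bounded in $S^{-p-1}$.

Take any sequences $\eta_m\to0$ and $t_m\in\mathbb R$. Along a subsequence, $\gamma_{\eta_m}(t_m)$ converges to some $\gamma\in[-g,g]$. Then $A_{\eta_m}(t_m+t,v)$ and $\tilde A_{\eta_m}(t_m+t,v)$ converge pointwise to their counterparts for the constant $\gamma$, which do not depend on $t$. By the bounds in $\mathcal K$ and the Arzelà–Ascoli theorem, these functions and their $t$-derivatives at $t=0$ converge in the Schwartz topology in $v$. An integration by parts identifies the limiting symbol as $Z_\gamma N_\gamma(b_j(\gamma)+i\omega)$.

Since the sequences were arbitrary, (**A1**) and Lemma 3.2 give
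$$\partial_ta_\eta\to0\ \text{ in }S^{-p-1},\qquad|a_\eta(t,\omega)|\ge c'(1+|\omega|)^{-p-1}\ \text{ for small }\eta,$$
with $c'>0$ independent of $\eta$. Hence $1/a_\eta$ is bounded in $S^{p+1}$, and $\partial_t(1/a_\eta)\to0$ in $S^{p+1}$.

*Step 3: a right inverse for each weight.* By (**A2**) and (**A3**), $\operatorname{Op}(a_\eta)\operatorname{Op}(1/a_\eta)$ converges to the identity in operator norm on $H^5$. A Neumann series gives a right inverse $R_\eta\colon H^5\to H^{4-p}\subset H^1$ of $\operatorname{Op}(a_\eta)$, with $\|R_\eta-\operatorname{Op}(1/a_\eta)\|\to0$.

Fix a nonzero smooth function $Y\ge0$ supported in $|t|\le1/(2\Omega)$, and set
$$\varphi_j:=W_j\operatorname{Re}R_\eta(Y/W_j).$$
Functions in $H^1$ are bounded and continuous, so $\varphi_j$ is continuous and decays exponentially at both ends. On $H^1$, the operator $\operatorname{Op}(a_\eta)$ is given by the real kernel $k_\eta$. Therefore
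$$\int G(t,v)\varphi_j(t+v)\,dv=Y(t)\qquad(0\le j\le n).$$
By (3.5), the bounded $C^1$ functions $f_j(t):=\int_{-\infty}^t(\varphi_j-\varphi_{j-1})$, $1\le j\le n$, satisfy $Tf_j=0$.

*Step 4: independence.* Let $\tilde Y(\zeta):=\int e^{-\zeta t}Y(t)\,dt$. For $|t|\le1/\eta$, we have $\gamma_\eta(t)=0$ and $W_j(t)=e^{b_j(0)t}$. For each fixed $t$, Steps 2 and 3 and dominated convergence give
$$\varphi_j(t)\longrightarrow\frac1{2\pi iZ_0}\int_{\operatorname{Re}\zeta=b_j(0)}\frac{e^{\zeta t}\tilde Y(\zeta)}{N_0(\zeta)}\,d\zeta\qquad(\eta\to0).$$
The limit is real by conjugation symmetry. Between these lines, Lemma 3.1 shows that $1/N_0$ grows polynomially and that its finitely many poles satisfy $|\operatorname{Im}\zeta|\le2\Omega$. The function $\tilde Y$ decays rapidly there, and it has positive real part at these poles by the choice of the support of $Y$.

By the residue theorem and the third claim of Lemma 3.2, $f_j'$ converges pointwise to a nonzero exponential polynomial. Its exponents have real parts in $(b_{j-1}(0),b_j(0))$. These intervals are disjoint, so the $n$ limits are linearly independent. Independence can be tested at finitely many points, so $f_1',\dots,f_n'$ are independent for small $\eta$. The same then holds for $1,f_1,\dots,f_n$. □

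**Reference.** Signed solutions attached to complex zeros appear, for Gaussian priors and $p=1$, in Theorem 8 of Barnes, Dytso, Liu, and Poor (2024). Obtaining homogeneous solutions as differences of inverses on two weighted spaces is a classical device, used for instance in Kondrat'ev (1967).

**Proposition 3.4** (Common Bayes Rules Near $p=2$). *For every $n\ge1$, there is $\varepsilon_n\in(0,1)$ such that the following holds whenever $0<|p-2|<\varepsilon_n$.*

1. *Every compact interval is the support of $n+1$ affinely independent priors that have the same Bayes rule. They have positive $C^1$ densities on the interior of the interval.*
2. *For every $v_0>0$, each total variation neighborhood of $N(0,v_0)$ contains such a family, supported on some compact interval.*

*Proof.* Take the profile of Lemma 3.3. Let $h_0:=1$ and $h_j:=1+cf_j$, with $c>0$ small enough that these functions are positive. They are linearly independent, and so are the priors $\pi_{h_j}$. Lemma 2.3 gives the first claim.

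For the second claim, take $\theta_0=0$ and $\sigma^2=v_0/(1+v_0)$. On $|t|\le1/\eta$, we have $\theta(t)=\sigma t$ and $\theta(t)^2/2-V(t)=-\theta(t)^2/(2v_0)$. Since $L\le1$, we have $\vartheta\le P$ on $[0,\infty)$. For $t\ge1$, it follows that
$$(\theta^2/2-V)'=(\sigma^2\vartheta-P)L\le-(1-\sigma^2)PL\le-(1-\sigma^2)e^{-g}.$$
Together with symmetry, this shows that the mass coming from $|t|>1/\eta$ vanishes as $\eta\to0$. Hence $\pi_{h_0}\to N(0,v_0)$ in total variation. It remains to take $\eta$ small and then $c$ small. □

## 4 Exponents above two: priors with compact support

We now fix $p>2$ that is not an even integer, and take $g=1/2$. For the Gaussian profile $(0,1,0)$, the operator $T$ is
$$T_0h(t)=\int K(v)h(t+v)\,dv,\qquad K(v):=\psi(v)e^{-v^2/2}.$$
It multiplies $e^{i\omega t}$ by $iF(\omega)$, where $F(\omega):=\int K(v)\sin(\omega v)\,dv$. The existence of a positive zero of $F$ is due to Barnes, Dytso, Liu, and Poor (2024). We include a short argument.

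**Lemma 4.1.** *The set $\mathcal Z$ of real zeros of $F$ is finite, and its largest element $\omega_*$ is positive. At each $\omega\in\mathcal Z$, we have $F'(\omega)\ne0$ and $F''(\omega)=-\omega F'(\omega)$. Away from $\mathcal Z$, the function $1/F$ satisfies the estimates of $S^p$.*

*Proof.* By (**A1**), $F\in S^{-p}$. The contour deformation in the proof of Lemma 3.1, with $p$ fixed, gives $F(\omega)\sim2\Gamma(p)\sin(\pi p/2)\omega^{-p}$ as $\omega\to+\infty$. The constant is nonzero, and $F$ is odd and analytic. This gives the finiteness of $\mathcal Z$ and the estimates for $1/F$.

The Fourier transform of $K'$ is the integrable even function $\omega F(\omega)$. Since $K'(0)=0$, its integral vanishes. It is positive for small $\omega\neq0$, so it must change sign. Finally, $vK'=(p-1-v^2)K$ gives $F''+\omega F'+pF=0$, which proves the remaining claims. □

We perturb the two solutions
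$$h_1^0(t):=1+\tfrac12\cos\omega_*t,\qquad h_2^0(t):=\sin\omega_*t .$$
Choose $\nu\in(1,2)$ with $\nu+p\notin\mathbb Z$. Let $\mathcal B$ be the Banach space of bounded real functions with Fourier transform supported in $[-2\omega_*-1,2\omega_*+1]$, under the supremum norm. By Bernstein's inequality, this norm controls all derivatives. For $\mu\in\mathbb R$ and $\xi,k\in\mathcal B$, all small, define
$$\mathcal F(\mu;\xi,k,h_1,h_2):=(Th_1,Th_2)\in(C^{\nu+p})^2,\qquad h_1,h_2\in C^\nu,$$
where $T$ has the profile $(-\mu\tanh,\,1+k,\,\xi)$.

Differentiating $\Psi$ in $(\mu,\xi,k)$ only adds polynomial factors in $|v|$ and $D$ to the estimates in the proof of Lemma 2.2. Hence $\Psi\in\mathcal K$ depends smoothly on these parameters. By (**A1**) and (**A2**), $\mathcal F$ is continuously differentiable. It vanishes at $\mu=0$ and $z_0:=(0,0,h_1^0,h_2^0)$. At this point, its derivative $\mathcal L$ in the last four variables has components
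$$\mathcal L(\xi,k,h_1,h_2)_i(t)=T_0h_i(t)+\xi(t)U_i(t)-\int K(v)h_i^0(t+v)\int_0^v\!\!\int_0^rk(t+q)\,dq\,dr\,dv, \tag{4.1}$$
where $U_i(t):=\int vK(v)h_i^0(t+v)\,dv$.

**Lemma 4.2.** *The operator $\mathcal L\colon\mathcal B^2\times(C^\nu)^2\to(C^{\nu+p})^2$ has a bounded right inverse.*

*Proof.* Let $m:=F'(0)$ and $\lambda:=F'(\omega_*)$. Since $vK(v)\ge0$, we have $0<|\lambda|\le m$, and
$$U_1=m+\tfrac\lambda2\cos\omega_*t,\qquad U_2=\lambda\sin\omega_*t .$$
When $k$ is constant, the identity $F''=-\omega F'$ on $\mathcal Z$ reduces (4.1) to $T_0h_i+\xi U_i-kU_i'/2$.

Let $\mathcal T$ be the finite-dimensional space of real trigonometric polynomials with frequencies in $\mathcal Z$. We first show that every element of $\mathcal T^2$ is the image under $\mathcal L$ of a quadruple of trigonometric polynomials. Terms with frequencies outside $\mathcal Z$ can be cancelled by $T_0h_i$. We use the mean value of a product as inner product. It then suffices to show that no nonzero $(c_1,c_2)\in\mathcal T^2$ is orthogonal both to $(U_1',U_2')$ and to $(\xi U_1,\xi U_2)$ for all trigonometric polynomials $\xi\in\mathcal B$.

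Given such a pair, the choice $\xi=c_1U_1+c_2U_2$ shows that $c_1U_1+c_2U_2=0$. Since
$$U_1(2m-U_1)-U_2^2/4=m^2-\lambda^2/4>0,$$
there are trigonometric polynomials $q_1,q_2$ with $q_1U_1+q_2U_2=1$. Setting $q:=q_2c_1-q_1c_2$ gives $c_1=qU_2$ and $c_2=-qU_1$. No frequency of $c_1$ exceeds $\omega_*$, so $q$ is constant. The mean value of $c_1U_1'+c_2U_2'$ is then $-q\lambda^2\omega_*/2$. This forces $q=0$, as required.

We now complexify. Take a smooth function $\phi$ supported in $[-1,1]$ and equal to $1$ near $0$, and let $d\in(0,1)$ be small. For $u\in C^{\nu+p}$ and $\omega\in\mathcal Z$, let $u_\omega$ be the result of applying the Fourier multiplier $\phi(\cdot/d)$ to $e^{-i\omega t}u$. Then $\|u_\omega^{(l)}\|_\infty\le C_ld^l\|u\|_\infty$ for all $l\ge0$. By Lemma 4.1 and (**A2**),
$$u=T_0h+\sum_{\omega\in\mathcal Z}e^{i\omega t}u_\omega,$$
where $u\mapsto h$ is a bounded linear map into $C^\nu$.

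Place $u$ in one of the two components. For each $\omega\in\mathcal Z$, choose a quadruple $z_\omega$ of trigonometric polynomials as above, such that $\mathcal Lz_\omega$ equals $e^{i\omega t}$ in that component and $0$ in the other. Its first two entries can be taken with frequencies at most $2\omega_*$, since only such frequencies were used above. Thus $u_\omega z_\omega$ lies in the domain of $\mathcal L$.

By (4.1), $\mathcal L(u_\omega z_\omega)-u_\omega\mathcal Lz_\omega$ involves $u_\omega$ only through increments $u_\omega(t+q)-u_\omega(t)$ with $|q|\le|v|$, integrated against $K$. This difference and each of its derivatives are therefore $O(d\|u\|_\infty)$. We have constructed a bounded operator $\mathcal R_d$ with $\|\mathcal L\mathcal R_d-I\|=O(d)$. For small $d$, a Neumann series gives a right inverse, and we take its real part. □

**Proposition 4.3** (Common Bayes Rules Above $p=2$). *Suppose that $p>2$ is not an even integer. Then every compact interval is the support of two distinct priors with the same Bayes rule. They have positive $C^1$ densities on the interior of the interval.*

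*Proof.* Let $\mathcal R$ be the right inverse from Lemma 4.2. At $(0,0)$, the derivative in $u$ of $(\mu,u)\mapsto\mathcal F(\mu;z_0+\mathcal Ru)$ is the identity. By the implicit function theorem, for small $\mu>0$ there is $(\xi,k,h_1,h_2)$ close to $z_0$ with $Th_1=Th_2=0$. The functions $h_1$ and $h_1+h_2/4$ are then bounded, positive, and not proportional. Moreover, $L(t)=(\cosh t)^{-\mu}$ is integrable, so $\vartheta$ is bounded. Lemma 2.3 applies. □

**Remark 4.1.** The functions $\xi$ and $k$ modulate the equation so that an oscillating solution stays bounded while the scale $L$ shrinks. This is reminiscent of the oscillating potentials of von Neumann and Wigner (1929).

## 5 Applications: strict concavity and uniqueness of maximin priors

**Corollary 5.1.** *There is $p_0\in(1,2)$ such that, for every $p>p_0$:*

1. *if $p$ is not an even integer, then $B_p$ is not strictly concave on $\mathcal M_1(\Theta)$ for any interval $\Theta$;*
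2. *$B_p$ is strictly concave on $\mathcal M_1(\mathbb R)$ if and only if $p=2$.*

*Proof.* Take $p_0=2-\varepsilon_1$. The first claim follows from Lemma 2.1 and Propositions 3.4 and 4.3. For the second, only even integers remain. Strict concavity for $p=2$ is Proposition 4.3 of Delatte (2026). Its failure for even $p\ge4$ follows from Lemma 2.1 and the example of Barnes, Dytso, Liu, and Poor (2024) recalled in the introduction. □

When $p=2$, a convex set of priors contains at most one maximin prior. For nearby exponents, one generalized moment constraint is enough to lose this property.

**Corollary 5.2.** *Let $n\ge2$ and $0<|p-2|<\varepsilon_n$, and let $\Theta$ be a compact interval. There are a continuous function $c\ge0$ on $\Theta$ and a constant $M$ such that the maximin priors over*
$$\mathcal C:=\Big\{\pi\in\mathcal M_1(\Theta):\int c\,d\pi\le M\Big\}$$
*form a convex set of dimension at least $n-1$.*

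*Proof.* Let $\Sigma$ be the simplex spanned by the priors of Proposition 3.4, and let $\delta$ be their Bayes rule. Since $\delta$ is bounded, $c:=r(\delta,\cdot)$ is continuous. Let $M$ be the integral of $c$ under the barycenter of $\Sigma$. Every $\pi\in\mathcal C$ satisfies $B_p(\pi)\le\int c\,d\pi\le M$. Equality holds on $\Sigma\cap\{\pi:\int c\,d\pi=M\}$, which has dimension at least $n-1$. The set of maximizers is convex because $B_p$ is concave. □

**Remark 5.1.** The constants $\varepsilon_n$ are not explicit, and we make no claim for $p\le p_0$. We also do not settle compact intervals for even $p\ge4$. In that case $\psi$ is smooth, and the ellipticity used in Section 4 is lost. Finally, the constraint in Corollary 5.2 is tailored to the example. Our results do not decide whether the maximin sparse prior of Delatte (2026) is unique. They show that, for $p>p_0$ and $p\neq2$, its uniqueness cannot be deduced from strict concavity on $\mathcal M_1(\mathbb R)$.

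## Appendix A Notations and standard results on symbols

All intervals have non-empty interior, and all priors are probability measures. A prior is maximin over a set if it maximizes $B_p$ on that set. We write $H^s$ for the $L^2$ Sobolev spaces on $\mathbb R$. For non-integer $s>0$, $C^s$ is the Hölder space of bounded functions on $\mathbb R$ with the usual global norm.

The class $\mathcal K$ consists of the smooth functions $A(t,v)$ for which all seminorms $\sup_{t,v}(1+|v|)^l|\partial_t^j\partial_v^kA|$ are finite. The class $S^m$ consists of the smooth functions $a(t,\omega)$ for which all seminorms $\sup_{t,\omega}(1+|\omega|)^{k-m}|\partial_t^j\partial_\omega^ka|$ are finite. We set
$$\operatorname{Op}(a)u(t):=\frac1{2\pi}\int e^{it\omega}a(t,\omega)\hat u(\omega)\,d\omega .$$
If $a(t,\omega)=\int k(t,v)e^{i\omega v}\,dv$, then $\operatorname{Op}(a)u(t)=\int k(t,v)u(t+v)\,dv$.

(**A1**) For $q>0$, the maps $A\mapsto\int_{\pm v>0}|v|^{q-1}A(t,v)e^{i\omega v}\,dv$ are continuous from $\mathcal K$ to $S^{-q}$. To see this, decompose the integrand smoothly and dyadically near $0$. The piece at $|v|\asymp2^{-l}$ contributes $O(2^{-l(q+k)}(1+2^{-l}|\omega|)^{-N})$ to the $k$-th derivative in $\omega$, for every $N$. Summing over $l\ge0$ gives the claim. The remaining piece lies in $\mathcal K$, and the Fourier transform in $v$ maps $\mathcal K$ continuously into every $S^m$.

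(**A2**) If $a\in S^m$, then $\operatorname{Op}(a)$ is bounded from $H^{s+m}$ to $H^s$ for all real $s$. It is bounded from $C^{s+m}$ to $C^s$ when both exponents are positive non-integers. The norms are controlled by finitely many seminorms of $a$. See Stein (1993, Chapter VI, Section 5).

(**A3**) If $a\in S^m$ and $b\in S^{m'}$, then $\operatorname{Op}(a)\operatorname{Op}(b)=\operatorname{Op}(ab)+\operatorname{Op}(r)$ with $r\in S^{m+m'-1}$. Each seminorm of $r$ is bounded by a constant times the product of a continuous seminorm of $\partial_\omega a\in S^{m-1}$ and a continuous seminorm of $\partial_tb\in S^{m'}$. This is the composition formula with its first-order integral remainder. See Kumano-go (1981, Chapter 2).
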